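\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[A short proof of chaos in adaptive learning]
{Chaos persists under adaptive learning rates:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In an asymmetric two-route congestion game, the Multiplicative Weights Update
(MWU) algorithm becomes chaotic once the population is large.
Vlatakis-Gkaragkounis, Metaxas, Flokas and Piliouras showed that this remains
true when the agents adapt their learning rate to the history of play. Their
proof develops absorbing sets, volume expansion and turbulent sets. We prove
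the same theorem from three inequalities about a single MWU step, a telescoping
sum and nested intervals. The argument is self-contained and gives an explicit
threshold for chaos. A small modification shows that only the initial and the
limiting learning rates have to exceed this threshold.
\end{abstract}

\maketitle

\section{Introduction}

Simple learning rules can fail to reach equilibrium even in simple games.
Palaiopanos, Panageas and Piliouras~\cite{PPP} found Li--Yorke chaos for
Multiplicative Weights Update (MWU) in a congestion game with two agents.
Chotibut, Falniowski, Misiurewicz and Piliouras~\cite{family,route} showed that
it occurs in every asymmetric linear two-route game with a large enough
population. Later work treats other regularizers~\cite{ftrl}, discounted
memory~\cite{memory}, risk-sensitive agents~\cite{risk} and the invariant
measures of the dynamics~\cite{measures}.

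A natural remedy is to let the agents vary their learning rate, which does
stabilize gradient dynamics in small games~\cite{BV}. Vlatakis-Gkaragkounis,
Metaxas, Flokas and Piliouras~\cite[Theorem~4]{source} proved that it fails for
MWU in large populations when the rate is a continuous function of an averaged
regret. Their proof, the only one we know of, uses fourteen lemmas, two volume
expansion theorems and three appendices. It constructs absorbing sets, excludes
orbits of period two between the critical points, and determines how far a
neighborhood of the equilibrium spreads. It then extracts shrinking turbulent
intervals from a period-three orbit of the limiting map, and compares ever
longer iterates of that map with the adaptive system. For a constant rate, by
contrast, a few lines suffice~\cite[Theorem~3.11]{family}. This leads to our
question:
\begin{quote}
\textit{Can chaos under adaptive learning rates be read off from a single step
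of the dynamics?}
\end{quote}

\textbf{Our approach.}
We keep the model of~\cite{source} and write it in logarithmic odds $y$,
centered at the equilibrium. In this coordinate the averaged regret after $n$
rounds equals $(y_0-y_n)/n$. We only construct orbits that stay in a fixed
bounded interval, so their learning rates converge automatically. No
information about the other orbits is needed.

\textbf{Our main result.}
We give a short proof of the theorem of~\cite{source} under its original
hypotheses, with an explicit threshold (Theorem~\ref{thm:main}). No result from
the literature is used in the proof.

\textbf{Our techniques.}
We use two adjacent intervals $J=[-L,-\ell]$ and $K=[-\ell,\ell]$. At every
large rate, one step from $K$ reverses the sign of $y$ and at least doubles
$|y|$. At rates near the limiting one, $K$ also covers $J$, and $J$ covers $K$
(Section~\ref{sec:fixed}). These coverings are checked at endpoints, so they
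hold even though different orbits use different rates. The doubling serves
twice. It lets orbits wait in $K$ until their rates have settled
(Section~\ref{sec:dynamic}), which replaces the volume expansion theorems. It
also forces an orbit that is about to make a long stay in $K$ to be close to
the equilibrium, which replaces the shrinking intervals. Orbits that visit $J$
rarely and at different times are then scrambled (Section~\ref{sec:chaos}).

The ingredients have earlier sources. The covering pattern, the nested
intervals and the use of rare visits are due to Li and Yorke~\cite{LY}. Long
stays near a repelling fixed point are the mechanism of Marotto's snap-back
repellers~\cite{Marotto}. Logarithmic odds are used for this map
in~\cite{ftrl,memory}. The telescoping sum appears in exponential form
in~\cite{family,source}, and Lemma~\ref{lem:return} exploits the asymmetry
behind the period-three orbit of~\cite{family}. The plan of prescribing
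itineraries once the rates are near their limit is that of~\cite{source}.

The closest general criteria are those of Shi and Chen~\cite{SC} and Shao, Shi
and Zhu~\cite[Theorem~4.2]{SSZ}, who derive chaos for a sequence of maps from
coverings and expansion of distances; our argument has the same outline. See
also \v{S}tef\'ankov\'a~\cite{Stefankova} for uniformly convergent sequences
of interval maps. These criteria do not apply directly, since here the
sequence of interval maps depends on the initial condition. Our contribution
is the choice of $J$ and $K$, together with the observation that it makes the
global analysis of~\cite{source} unnecessary.

\section{Problem setup and preliminaries}

\subsection{Li--Yorke chaos \& interval coverings}

\begin{definition}
Two initial conditions with orbits $(z_n)$ and $(z_n')$ are \emph{scrambled} if
\[
\liminf_{n\to\infty}\|z_n-z_n'\|=0<\limsup_{n\to\infty}\|z_n-z_n'\|.
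\]
A system is \emph{Li--Yorke chaotic} if it has an uncountable set of pairwise
scrambled initial conditions.
\end{definition}

\begin{fact}[\cite{LY}]\label{fact}
If $h$ is a continuous real function on a compact interval $I$ and
$h(I)\supseteq[u,v]$, then $h(I')=[u,v]$ for some compact interval
$I'\subseteq I$.
\end{fact}

\begin{proof}
Choose $p,q\in I$ with $h(p)=u$, $h(q)=v$ and $|p-q|$ minimal, and let $I'$ be
the segment between them. By the intermediate value theorem
$h(I')\supseteq[u,v]$, and a value outside $[u,v]$ would produce a closer pair.
\end{proof}

\subsection{MWU in linear congestion games}
A population of mass $N$ sends a fraction $x$ along one route and $1-x$ along
another, at costs $\gamma Nx$ and $\delta N(1-x)$, where $\gamma,\delta>0$. The
costs differ by $N(\gamma+\delta)(x-b)$, where $b=\delta/(\gamma+\delta)$ is
the Nash equilibrium. One MWU step with learning rate $\eta$ sends $x$ to
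\[
f(x,a,b)=\frac{x}{x+(1-x)\exp(a(x-b))},
\]
where $a=\eta N(\gamma+\delta)$ is the normalized learning rate.

\subsection{The adaptive learning rate model}
Let $g\colon\mathbb R\to[a_{\min},a_{\max}]\subset(0,\infty)$ be continuous,
and fix $a_0\in[a_{\min},a_{\max}]$. The dynamics of~\cite{source} are
\begin{equation}\label{eq:system}
x_{n+1}=f(x_n,a_n,b),\qquad
r_{n+1}=\frac1{n+1}\sum_{i=0}^{n}a_i(x_i-b),\qquad
a_{n+1}=g(r_{n+1}).
\end{equation}
The quantity $r_n$ is called the \emph{pseudo-regret}. When $a_0=g(r_0)$, this
is a non-autonomous system with state $(x_n,r_n)$, and $r_0$ matters only
through $a_0$. We vary $x_0\in(0,1)$ alone and measure distances in the
$(x,r)$ plane.

Since $1-f(x,a,b)=f(1-x,a,1-b)$, the system keeps its form when $x$, $r$, $b$
and $g(\cdot)$ are replaced by $1-x$, $-r$, $1-b$ and $g(-\,\cdot)$. This
substitution preserves distances. To treat $b\ne\frac12$ we may therefore
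\emph{assume from now on that $0<b<\frac12$}.

\section{One step at a fixed learning rate}\label{sec:fixed}

Put $y=\log\frac{x}{1-x}-\log\frac{b}{1-b}$. Then
\[
x=b+\varphi(y),\qquad\text{where}\qquad
\varphi(y)=\frac{b(1-b)(e^y-1)}{1-b+be^y}
\]
is an increasing homeomorphism from $\mathbb R$ onto $(-b,1-b)$ with
$\varphi(0)=0$. An MWU step multiplies the odds $x/(1-x)$ by $e^{-a(x-b)}$, so
in this coordinate it reads
\[
F_a(y)=y-a\varphi(y).
\]
As $b<\frac12$, there is an $\ell>0$ with $\varphi(\ell)=\frac12$. It
determines our threshold $d_b$:
\begin{equation}\label{eq:threshold}
\ell=\log\frac{(1+2b)(1-b)}{(1-2b)\,b},\qquad
d_b=d_{1-b}=\max\left\{\frac{3(1+\ell)}{b(1-b)},\ \frac{4\ell}{1-2b}\right\}.
\end{equation}

\begin{lemma}[Doubling]\label{lem:double}
If $a>d_b$ and $0<|y|\le\ell$, then $F_a(y)/y\le-2$.
\end{lemma}

\begin{proof}
The denominator of $\varphi(y)$ is at most $\max\{1,e^y\}$, and
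$e^{|y|}\ge1+|y|$. Hence
\[
\frac{\varphi(y)}{y}\ge b(1-b)\,\frac{1-e^{-|y|}}{|y|}
\ge\frac{b(1-b)}{1+|y|}>\frac3a.\qedhere
\]
\end{proof}

The step from $\ell$ moves left by $a/2$, whereas no step moves right by as
much as $ab$. This asymmetry gives the other two inequalities.

\begin{lemma}[Asymmetry]\label{lem:return}
If $a^\star>d_b$, there are $L>\ell$ and an open interval
$W\subset(d_b,\infty)$ containing $a^\star$ such that
\[
F_a(\ell)<-L\quad\text{and}\quad F_a(-L)<-\ell\qquad\text{for all }a\in W.
\]
\end{lemma}

\begin{proof}
Since $a^\star(\frac12-b)>2\ell$, we can choose $L$ so that
$\ell+ab<L<a/2-\ell$ holds at $a=a^\star$. Let $W$ be the set of all $a>d_b$
for which it holds. For $a\in W$ we have $F_a(\ell)=\ell-a/2<-L$ and
$F_a(-L)<-L+ab<-\ell$.
\end{proof}

\section{The adaptive learning rate along bounded orbits}\label{sec:dynamic}

In the new coordinate, \eqref{eq:system} gives $y_{n+1}=F_{a_n}(y_n)$. By
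induction, $y_n$ and $a_n$ are continuous functions of $y_0$. Since
$a_i(x_i-b)=y_i-y_{i+1}$, the pseudo-regret telescopes:
\begin{equation}\label{eq:telescope}
r_n=\frac{y_0-y_n}{n}\qquad(n\ge1).
\end{equation}
Suppose that $g(0)>d_b$, and take $L$ and $W$ from Lemma~\ref{lem:return} with
$a^\star=g(0)$. By continuity of $g$ we can fix an integer $T\ge1$ with
$g([-2L/T,2L/T])\subseteq W$. Then \eqref{eq:telescope} shows that
\begin{equation}\label{eq:settled}
a_n\in W\qquad\text{whenever } n\ge T\text{ and }|y_0|,|y_n|\le L.
\end{equation}

\section{Itineraries and chaos in the adaptive MWU dynamics}\label{sec:chaos}

Let $J=[-L,-\ell]$ and $K=[-\ell,\ell]$. After time $T$, isolated visits to $J$
can be prescribed freely.

\begin{lemma}[Itineraries]\label{lem:track}
Let $a_{\min}>d_b$, and let $S$ be a set of integers greater than $T$, no two
of them consecutive. Then there is an orbit with $y_n\in J$ for all $n\in S$
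and $y_n\in K$ for all other $n\ge0$.
\end{lemma}

\begin{proof}
Put $A_n=J$ for $n\in S$ and $A_n=K$ otherwise. Regard $y_n$ as a function of
$y_0$. We construct compact intervals $K=I_0\supseteq I_1\supseteq\cdots$ with
$y_n(I_n)=A_n$. Their intersection is nonempty, and any point of it has the
required orbit.

Given $I_n$, by Fact~\ref{fact} it suffices to show that the interval
$y_{n+1}(I_n)$ contains $A_{n+1}$. One endpoint of $A_n$ is $-\ell$. At a point
of $I_n$ where $y_n=-\ell$, Lemma~\ref{lem:double} gives
$y_{n+1}\ge2\ell>\max A_{n+1}$. At a point of $I_n$ where $y_n$ is the other
endpoint of $A_n$, we have
\[
y_{n+1}=
\begin{cases}
F_{a_n}(\ell)\le-2\ell & \text{if }(A_n,A_{n+1})=(K,K),\\
F_{a_n}(\ell)<-L & \text{if }(A_n,A_{n+1})=(K,J),\\
F_{a_n}(-L)<-\ell & \text{if }(A_n,A_{n+1})=(J,K).
\end{cases}
\]
The first case is Lemma~\ref{lem:double}. In the other two $n\ge T$, so
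$a_n\in W$ by \eqref{eq:settled} and Lemma~\ref{lem:return} applies. In all
three cases $y_{n+1}<\min A_{n+1}$, as required.
\end{proof}

We can now prove the main theorem of~\cite{source}.

\begin{theorem}\label{thm:main}
Let $b\in(0,1)\setminus\{\frac12\}$, and let $d_b$ be given by
\eqref{eq:threshold}. If $a_{\min}>d_b$, then the dynamics \eqref{eq:system}
are Li--Yorke chaotic.
\end{theorem}

\begin{proof}
For each $t\in[1,2)$, let $(y_n^t)$ be an orbit given by Lemma~\ref{lem:track}
for the set
\[
S_t=\{\lfloor3^kt\rfloor:k\ge T\}.
\]
Suppose that $k\ge T$ and $\lfloor3^kt\rfloor<n\le2\cdot3^k$. Then
$n+k<3^{k+1}$, so $y_n^t,\dots,y_{n+k}^t$ all lie in $K$. By
Lemma~\ref{lem:double}, each of these $k$ steps at least doubles $|y|$.
Therefore
\begin{equation}\label{eq:close}
|y_n^t|\le2^{-k}\ell\qquad\text{for }\lfloor3^kt\rfloor<n\le2\cdot3^k.
\end{equation}

Now let $1\le s<t<2$. Along the times $n=2\cdot3^k$, both $y_n^s$ and $y_n^t$
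tend to $0$ by \eqref{eq:close}. The times $n=\lfloor3^kt\rfloor$ exceed
$\lfloor3^ks\rfloor$ for large $k$, so along them $y_n^s\to0$ by
\eqref{eq:close}, while $y_n^t\le-\ell$. Returning to $x=b+\varphi(y)$, we get
\[
\liminf_{n\to\infty}|x_n^s-x_n^t|=0,\qquad
\limsup_{n\to\infty}|x_n^s-x_n^t|\ge|\varphi(-\ell)|>0.
\]
By \eqref{eq:telescope}, $r_n\to0$ on both orbits, so the same relations hold
for distances in the $(x,r)$ plane. The initial conditions $x_0^t$,
$t\in[1,2)$, are thus distinct and pairwise scrambled.
\end{proof}

The argument also gives the extension to other update rules
in~\cite[Corollary~2]{source}. We state the continuity assumption that is
implicit there.

\begin{corollary}
Let $a_n\colon[0,1]\to(0,\infty)$ be continuous functions converging uniformly
to a constant $a^\star>d_b$. Then the system $x_{n+1}=f(x_n,a_n(x_0),b)$ is
Li--Yorke chaotic.
\end{corollary}

\begin{proof}
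Take $L$ and $W$ from Lemma~\ref{lem:return}, and choose $T\ge1$ so that $a_n$
has all its values in $W$ for $n\ge T$. The continuous map $x_0\mapsto x_T$
fixes $0$ and $1$, so $y_0\mapsto y_T$ maps $\mathbb R$ onto $\mathbb R$.
Fact~\ref{fact} gives a compact interval $I_T$ with $y_T(I_T)=K$. Starting the
induction of Lemma~\ref{lem:track} from $I_T$ realizes each itinerary at all
times $n\ge T$. The proof of Theorem~\ref{thm:main} uses only these times to
compare $x_n^s$ with $x_n^t$.
\end{proof}

\section{A note on the hypotheses}

The symmetric game has to be excluded. For $b=\frac12$ and a constant rate,
every orbit converges to a fixed point or to an orbit of period
two~\cite[Theorem~3.8]{family}, so there are no scrambled pairs. The hypothesis
on $a_{\min}$, however, can be weakened: chaos persists however slowly the
agents learn when their pseudo-regret is away from zero.

\begin{corollary}
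Let $g\colon\mathbb R\to(0,\infty)$ be any continuous function with
$g(0)>d_b$, and let $a_0>d_b$, for instance $a_0=g(0)$. Then the dynamics
\eqref{eq:system} are Li--Yorke chaotic.
\end{corollary}

\begin{proof}
Section~\ref{sec:dynamic} applies unchanged. In the proof of
Lemma~\ref{lem:track}, use $A_n=2^{n-T}K$ for $0\le n\le T$ and start from
$I_0=A_0$. For $1\le n<T$ we have $2^n/n\le2^T/T$, so on $I_n$
equation~\eqref{eq:telescope} gives
\[
|r_n|\le\frac{2\cdot2^{n-T}\ell}{n}\le\frac{2L}{T},
\]
and hence $a_n\in W$. Thus $a_n>d_b$ on $I_n$ for $0\le n<T$, and
Lemma~\ref{lem:double} at the two endpoints of $A_n$ yields
$y_{n+1}(I_n)\supseteq2A_n=A_{n+1}$. For $n\ge T$ we have $a_n\in W$ on $I_n$
by \eqref{eq:settled}, so the induction continues as before. All rates along
the resulting orbits exceed $d_b$, and the proof of Theorem~\ref{thm:main}
applies to them word for word.
\end{proof}

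\section{Conclusion}

Chaos in adaptive MWU follows from three features of the model. The equilibrium
repels at every large rate, the two routes are asymmetric, and the
pseudo-regret vanishes along bounded orbits. We have not optimized the
threshold \eqref{eq:threshold}, which is about $52$ for $b=0.4$. Like the
original theorem, our result is topological and does not assert that the
scrambled orbits attract typical initial conditions.

\end{document}
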